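# On the Approximation of Different Controls by One Fuzzy Rule Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (1992) showed that Gaussian fuzzy systems with product inference are universal approximators. Nguyen and Kreinovich (1993) treated min-inference and, for compactly supported membership functions, built a rule base that gives nearly the same control whatever operations are used.

We ask how different the controls produced by one rule base can be. For weighted-average systems with unrestricted consequents, we characterize the finite families of methodologies under which one rule base can approximate arbitrary, unrelated controls. Our main result is a lower bound with a matching construction. Suppose that the consequents lie in $[0,1]$, and that the antecedents have width at most $\delta$ and cover a convex body. Then approximating two distinct continuous $(0,1)$-valued controls under two such methodologies takes $\exp((\Lambda+o(1))/\delta)$ rules, as first $\delta$ and then the error tend to zero. The constant $\Lambda\in(0,\infty]$ is determined by a Hamilton–Jacobi inequality. It is always finite for min versus product inference with at least two inputs. The lower bound can fail when the sum of rules is replaced by a $\vee$-operation.

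## 1. INTRODUCTION

Universal approximation theorems for fuzzy systems fix a methodology and then choose the rules [W92, K92, C95]. So do later results on the accuracy of min-inference [ZS96] and on the approximation of derivatives [KNY00]. In practice the rules often come first, and the methodology is chosen afterwards.

The proof of Theorem 2 in [NK93] supports this practice. It uses $O(\delta^{-n})$ rules of width $\delta$ for $n$ inputs, and these rules approximate the same control under all operations. Theorem 1 of that paper states Wang's result for min-inference. We improve this statement to a joint one: the *same* rules can approximate one control under the product and any other control under the minimum. We then find the exact exponential cost of such behavior for narrow rules.

Earlier work on robustness bounds the effect of small perturbations of fuzzy sets [Y99], and operations have been compared experimentally on fixed rules [L26]. We know of no earlier joint approximation theorem for fuzzy methodologies, and of no lower bound of the present kind.

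The term "jointly universal" comes from the work on $L$-functions begun by Voronin [Vo75]. Our main proof borrows exponential tilting from large deviations [Va66], and relaxed limits and inf-convolution from the theory of viscosity solutions [BP87, CIL92]. Hamiltonians formed from Laplace transforms of kernels also occur in population dynamics [DJMP05]. The facts that we need from these theories are proved below.

Section 2 contains the definitions and statements, and Section 3 the proofs.

## 2. DEFINITIONS AND MAIN RESULTS

Products and quotients of vectors are taken coordinatewise, $x\cdot y$ is the scalar product, and $|x|$ is the Euclidean norm.

A *basic membership function* is a continuous $\mu_0:\mathbb R\to[0,1]$ of one of two kinds: the Gaussian $e^{-t^2}$, or a function that is positive on $(-1,1)$ and zero elsewhere. As in [NK93], an *&-operation* is a continuous commutative operation on $[0,1]$ such that $f_\&(1,1)=1$, $f_\&(a,b)\le\min(a,b)$, and $f_\&(a,b)>0$ for $a,b>0$. It is extended to more arguments by iteration.

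An *additive methodology* is a pair $(\mu_0,f_\&)$. Its *kernel*, and the Laplace transform of the kernel, are
$$\varphi(y)=f_\&(\mu_0(y_1),\dots,\mu_0(y_n)),\qquad L(\xi)=\int_{\mathbb R^n}\varphi(y)e^{\xi\cdot y}\,dy .$$
The kernel is continuous and positive on $(-1,1)^n$, and
$$\varphi(y)\le e^{1-|y|^2/n}.\tag{1}$$
Hence $L$ is positive and analytic on $\mathbb R^n$.

A *rule* $(c,\sigma,u)$ has a center $c\in\mathbb R^n$, a vector $\sigma$ of nonzero scale factors, and a real consequent $u$. A *rule base* is a finite list of rules, with repetitions allowed. Its control is the weighted average
$$f(x)=\frac{\sum_j u_j\,\varphi((x-c_j)/\sigma_j)}{\sum_j\varphi((x-c_j)/\sigma_j)}.\tag{2}$$
The denominator must be positive on the domain $U$. When there are several methodologies, we write $\varphi_k,L_k,f_k$ for the $k$-th.

A rule base is *$\delta$-fine* if all $|\sigma_{ji}|\le\delta$ and the open boxes $\{x:|x_i-c_{ji}|<|\sigma_{ji}|\text{ for all }i\}$ cover $U$. For compactly supported $\mu_0$, the covering condition just says that (2) is defined. The rule bases constructed in [NK93] are $\delta$-fine.

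We call $r$ methodologies *jointly universal* if, for every compact $U$, all $g_1,\dots,g_r\in C(U)$ and every $\varepsilon>0$, some rule base satisfies $|f_k-g_k|\le\varepsilon$ on $U$ for all $k$.

**THEOREM 1.** *Finitely many additive methodologies are jointly universal if and only if their kernels are linearly independent. In that case the rule base can be taken $\delta$-fine for any $\delta>0$.*

This theorem bounds neither the consequents nor the number of rules. For Gaussians, both can be controlled. Consider the Aczél–Alsina operations [AA84]
$$T_s(a,b)=\exp(-\|(\log a,\log b)\|_s),\qquad 1\le s\le\infty .$$
Here $T_1$ is the product and $T_\infty$ is the minimum.

**THEOREM 2.** *Let $n\ge2$ and $1\le s_1<\dots<s_r\le\infty$. Let $g_1,\dots,g_r:[0,1]^n\to[0,1]$ have a common modulus of continuity $\omega$ with respect to $\|\cdot\|_\infty$. For every integer $m\ge1$ and every $\eta>0$, there is a Gaussian rule base with $rm^n$ rules and consequents in $[0,1]$ whose control under $T_{s_k}$ is within $\omega(1/m)+\eta$ of $g_k$ for every $k$.*

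The rules used for Theorem 2 are very wide. We now turn to narrow rules.

Fix two additive methodologies, which may differ in $\mu_0$, in $f_\&$, or in both. Let $U\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $g_1,g_2:U\to(0,1)$ be continuous. Let $K(\delta,\varepsilon)$ be the least number of rules in a $\delta$-fine rule base with consequents in $[0,1]$ such that $|f_k-g_k|\le\varepsilon$ on $U$ for $k=1,2$. Throughout, the infimum of the empty set is $\infty$.

Write $\operatorname{logit}t=\log(t/(1-t))$ and $h=\log(L_1/L_2)$. We measure the difference between the controls, and between the methodologies, by
$$d(x)=|\operatorname{logit}g_1(x)-\operatorname{logit}g_2(x)|,\qquad H(p)=\max_{\tau,\tau'\in[-1,1]^n}\big(h(\tau p)-h(\tau'p)\big).$$
The function $H$ is continuous and even, and $H(0)=0$.

A *supersolution* is a bounded lower semicontinuous function $V:\operatorname{int}U\to[0,\infty)$ that satisfies $H(\nabla V)\ge d$ in the viscosity sense. This means that $H(\nabla\Psi(x))\ge d(x)$ whenever $\Psi$ is $C^1$ and $V-\Psi$ has a local minimum at $x$. Put
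$$\Lambda=\inf\{\sup V:\ V\text{ is a supersolution}\}.$$

**THEOREM 3.** *Under these assumptions,*
$$\lim_{\varepsilon\to0}\,\liminf_{\delta\to0}\ \delta\log K(\delta,\varepsilon)=\lim_{\varepsilon\to0}\,\limsup_{\delta\to0}\ \delta\log K(\delta,\varepsilon)=\Lambda .$$

**COROLLARY.**

*(a) $\Lambda=0$ if and only if $g_1=g_2$. Moreover, $\Lambda<\infty$ if $\max d<\sup H$, and $\Lambda=\infty$ if $\max d>\sup H$.*

*(b) For constant controls on $U=[-1,1]^n$, we have $\Lambda=\inf\{\|p\|_1:H(p)\ge d\}$.*

*(c) Let $n\ge2$, and let the methodologies be min and product inference with the same, arbitrary $\mu_0$. Then $0<\Lambda<\infty$ whenever $g_1\ne g_2$.*

In particular, consider $\delta$-fine rule bases with $\delta\to0$, consequents in $[0,1]$, and $e^{o(1/\delta)}$ rules. If their controls converge uniformly to $(0,1)$-valued limits under two additive methodologies, then the limits coincide.

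Finally, [NK93] replaces Kosko's sum by a *$\vee$-operation*: a commutative operation on $[0,1]$ with $f_\vee(0,0)=0$ and $f_\vee\ge\max$. Give all consequents a common width $w$. The control at $x$ is then the centroid of
$$\mu_C(u)=f_\vee(q_1,\dots,q_K),\qquad q_j=f_\&\big(\varphi((x-c_j)/\sigma_j),\ \mu_0((u-u_j)/w)\big).$$
The exponential lower bound does not survive this generalization.

**THEOREM 4.** *Let $U$ be compact, and let $\mu_0$ have compact support and maximum $1$. Consider two pairs of &- and $\vee$-operations, with $f_\vee(a,0)=a$ in both. Let $I_k$ be the mean of $f_\&(\mu_0(y_1),\dots,\mu_0(y_{n+1}))$ over $[-1,1]^{n+1}$ for the $k$-th pair. For every $\varepsilon>0$ there is a $C$ such that, for all $\delta\le1$, some $\delta$-fine rule base with at most $C\delta^{-n}$ rules and consequents supported in $[0,1]$ satisfies*
$$\Big|f_k-\frac{I_k}{1+I_k}\Big|\le\varepsilon\quad\text{on }U,\qquad k=1,2 .$$

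For $\mu_0(t)=\max(0,1-|t|)$, these constants are $1/(n+3)$ for the minimum and $1/(2^{n+1}+1)$ for the product.

## 3. PROOFS

### Theorem 1

Suppose that $\sum_k\beta_k\varphi_k=0$ with $\beta\ne0$. For any rule base, let $B_k>0$ be the denominators in (2). Then $\sum_k\beta_kB_kf_k=0$, so the $f_k$ cannot all be within $1/2$ of the constants $\operatorname{sign}\beta_k$.

Now let the kernels be independent. We claim that the vector functions $(\varphi_k((x-c)/\sigma))_{k\le r}$, with $c\in\mathbb R^n$ and $\sigma\in(0,\delta)^n$, span a dense subspace of $C(U)^r$. Suppose that signed measures $\nu_1,\dots,\nu_r$ on $U$ annihilate them:
$$\sum_k\int\varphi_k((x-c)/\sigma)\,d\nu_k(x)=0 .$$
Multiplying by $e^{-\xi\cdot c}$ and integrating over $c$ gives
$$\sum_kL_k(\sigma\xi)\int e^{-\xi\cdot x}d\nu_k(x)=0 .$$
If no coordinate of $\xi$ vanishes, then $\sigma\xi$ ranges over an open set. The $L_k$ are analytic and linearly independent, so each integral vanishes. Uniqueness of the Laplace transform gives $\nu_k=0$, and the claim follows from the Hahn–Banach theorem.

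Take any $\delta$-fine rule base with zero consequents, and let $B_k$ be its denominators. By the claim, there are sums $A_k=\sum_j\alpha_j\varphi_k((x-c_j)/\sigma_j)$, with parameters independent of $k$, such that $|A_k/B_k-g_k|<\varepsilon/2$. Take $N$ copies of the rule base and add the rules $(c_j,\sigma_j,N\alpha_j)$. As $N\to\infty$, the controls tend uniformly to $A_k/B_k$. Q.E.D.

### Theorem 2

The argument for min-inference in [NK93] uses the identity $(\min a_i)(\min b_i)=\min(a_ib_i)$, which fails for $a=(1,\frac12)$, $b=(\frac12,1)$. Our proof does not rely on it. We build $r$ groups of rules, of which the $k$-th dominates under $T_{s_k}$.

*Separating the operations.* We first find positive vectors $a^1,\dots,a^r$ with
$$\|a^k\|_{s_k}<\|a^l\|_{s_k}\qquad(l\ne k).\tag{3}$$
Choose $0<t_1<\dots<t_r=1$ and put $N_k(s)=\|(1,t_k,\dots,t_k)\|_s$. For finite $s$,
$$\log\frac{N_{k+1}(s)}{N_k(s)}=\int_{t_k}^{t_{k+1}}\frac{(n-1)t^{s}}{1+(n-1)t^s}\,\frac{dt}t,$$
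and for $s=\infty$ the left side is zero. So this ratio decreases strictly on $[1,\infty]$. Choose $\lambda_k>0$ successively so that $\lambda_kN_k$ and $\lambda_{k+1}N_{k+1}$ cross strictly between $s_k$ and $s_{k+1}$. The vectors $a^k=\lambda_k(1,t_k,\dots,t_k)$ then satisfy (3). Note that $a^r$ has equal coordinates.

*Selecting a cell.* Divide $[0,1]^n$ into $m^n$ equal cubes, and list their centers $z_j$ in lexicographic order. Fix $k$. Given nonconstant affine functions $\ell_{ji}$ of one variable, let $E_j(x)$ be the one-sided derivative of $\|\cdot\|_{s_k}$ at $a^k$ in the direction $(\ell_{ji}(x_i))_{i\le n}$. We choose these functions so that, for $x\in[0,1]^n$,
$$E_j(x)=\min_lE_l(x)\quad\Longrightarrow\quad\|x-z_j\|_\infty<1/m.\tag{4}$$

If $s_k<\infty$, then $E_j=\sum_i\gamma_i\ell_{ji}(x_i)$ with constants $\gamma_i>0$. Take $\ell_{ji}(t)=(z_{ji}^2-2z_{ji}t)/\gamma_i$. Then $E_j=|x-z_j|^2-|x|^2$, and (4) holds.

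If $s_k=\infty$, then $k=r$ and $E_j=\max_i\ell_{ji}(x_i)$. Take $\ell_{ji}(t)=\theta^j(t-z_{ji}-\frac3{4m})$ with $\theta=\frac1{8m}$. Write $E_j=\theta^je_j$, so that $|e_j|\le2$. A cell containing $x$ has a negative value of $E$. Hence a minimizing $j$ has $e_j<0$, that is, $x_i-z_{ji}<\frac3{4m}$ for all $i$.

Suppose that $x_i-z_{ji}\le-1/m$ for some $i$. Decreasing the $i$-th coordinate of $z_j$ by $1/m$ gives a center $z_l$ with $l<j$ and
$$e_l\le\max\big(e_j,-\tfrac3{4m}\big)\le\frac{e_j}{4m}.$$
Then $E_l\le2\theta^{l+1}e_j<E_j$, a contradiction. This proves (4).

*The rules.* For parameters $Z,b>0$, give rule $j$ of group $k$ the consequent $g_k(z_j)$ and the Gaussian membership functions
$$\exp\Big(-\frac{(Za_i^k+b\,\ell_{ji}(x_i)/2)^2}{Za_i^k}\Big)=\exp\big(-Za^k_i-b\,\ell_{ji}(x_i)+O(1/Z)\big).$$
Fix $b$ and let $Z\to\infty$. Under $T_{s_k}$, this rule has degree $\exp(-Z\|a^k\|_{s_k}-bE_j(x)+o(1))$. A rule of another group $l$ has degree $\exp(-Z\|a^l\|_{s_k}+O(1))$. Both estimates are uniform in $x$. By (3), $f_k$ tends uniformly to
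$$\frac{\sum_jg_k(z_j)e^{-bE_j(x)}}{\sum_je^{-bE_j(x)}}.$$
By (4) and compactness, there is a $\kappa>0$ such that $E_j-\min_lE_l\ge\kappa$ whenever $\|x-z_j\|_\infty\ge1/m$. The limit is therefore within $\omega(1/m)+m^ne^{-b\kappa}$ of $g_k$. It remains to take $b$, and then $Z$, large enough for all $k$. Q.E.D.

### Theorem 3

The idea is as follows. Every antecedent is an affine copy of one kernel. A change of methodology therefore multiplies the integrals of all antecedents by the same factor, which cancels in (2). To make the shape of the kernel matter, the density of rules must change by a fixed factor over a distance $\delta$. The supersolution records the logarithm of this density.

**Lower bound.** The limits in $\varepsilon$ exist by monotonicity. Let $\lambda$ be the first iterated limit, and assume that it is finite. There is then a sequence of $\delta$-fine rule bases with consequents in $[0,1]$ along which
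$$\delta\to0,\qquad\limsup\delta\log K\le\lambda,\qquad f_k\to g_k\text{ uniformly},$$
where $K$ is the number of rules. Limits below refer to this sequence. We construct a supersolution bounded by $\lambda$.

*Step 1: the density of rules.* Let $\nu$ be the measure that puts mass $v_j=\prod_i|\sigma_{ji}|$ at each center $c_j$. For $\delta\le1$, its total mass is at most $K$.

Take an open ball $B(x,\rho)\subset U$. The boxes that meet $B(x,\rho/2)$ cover it and have volumes $2^nv_j$. For small $\delta$, their centers lie in $B(x,\rho)$. Hence
$$\nu(B(x,\rho))\ge2^{-n}\operatorname{vol}B(x,\rho/2).$$
It follows that
$$S(x)=\inf_{\rho>0}\ \limsup\ \delta\log\nu(B(x,\rho))$$
satisfies $0\le S\le\lambda$ on $\operatorname{int}U$. By its definition, $S$ is upper semicontinuous. We show that $V=\lambda-S$ is a supersolution.

*Step 2: localization.* Let $V-\Psi$ have a local minimum at $x_0$, and put $p=\nabla\Psi(x_0)$. Subtract $|x-x_0|^2$ from $\Psi$, add a constant, and cut $\Psi$ off away from $x_0$. We may then assume that $\Psi$ and $\nabla\Psi$ are bounded on $\mathbb R^n$, and that $S+\Psi\le0$ on a closed ball $\bar B(x_0,2\rho)\subset\operatorname{int}U$, with equality exactly at $x_0$.

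Let $J$ be the set of rules with centers in this closed ball. Put
$$Z=\sum_{j\in J}v_je^{\Psi(c_j)/\delta},\qquad\pi_j=v_je^{\Psi(c_j)/\delta}/Z\quad(j\in J).$$
Restricting the sum to small balls around $x_0$ gives $\limsup\delta\log Z\ge S(x_0)+\Psi(x_0)=0$. Keeping $S$ unchanged, pass to a subsequence on which $\liminf\delta\log Z\ge0$.

For any $\rho'>0$, we have $S+\Psi<0$ on the compact set $\rho'\le|x-x_0|\le2\rho$. Cover this set by finitely many sufficiently small balls. The definition of $S$ shows that its contribution to $Z$ is eventually at most $e^{-\kappa/\delta}$, for some $\kappa>0$. Therefore
$$\sum_{j\in J,\ |c_j-x_0|\ge\rho'}\pi_j\to0\qquad\text{for every }\rho'>0.\tag{5}$$

*Step 3: integration.* By (2),
$$\sum_j(u_j-f_k(x))\,\varphi_k((x-c_j)/\sigma_j)=0\quad\text{on }U .$$
Multiply by $e^{\Psi(x)/\delta}/Z$ and integrate over $B=B(x_0,\rho)$. By (1), the rules outside $J$ together contribute at most $\exp(O(1/\delta)-\rho^2/(n\delta^2))$ in absolute value, which tends to zero. A rule $j\in J$ contributes $\pi_j$ times
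$$\int_{c_j+\sigma_jy\in B}\big(u_j-f_k(c_j+\sigma_jy)\big)\,\varphi_k(y)\exp\Big(\frac{\Psi(c_j+\sigma_jy)-\Psi(c_j)}\delta\Big)dy .$$
The integrand is dominated by the integrable function $\varphi_k(y)e^{C|y|}$, where $C=\sup|\nabla\Psi|$.

Put $\tau_j=\sigma_j/\delta\in[-1,1]^n$. As $\delta\to0$ and $c_j\to x_0$, the integral differs from $(u_j-g_k(x_0))L_k(\tau_jp)$ by $o(1)$. This follows from dominated convergence, and it is uniform because $(\tau_j,u_j)$ ranges over a compact set. Together with (5), this gives
$$\sum_{j\in J}\pi_j\,(u_j-g_k(x_0))\,L_k(\tau_jp)\to0.\tag{6}$$

Define
$$A_k=\sum_{j\in J}\pi_ju_jL_k(\tau_jp),\qquad B_k=\sum_{j\in J}\pi_j(1-u_j)L_k(\tau_jp).$$
The sum $A_k+B_k$ is bounded away from zero. So (6) implies that $A_k$ and $B_k$ are eventually positive and that $\log(A_k/B_k)\to\operatorname{logit}g_k(x_0)$.

Since $0\le u_j\le1$, both $A_1/A_2$ and $B_1/B_2$ are weighted averages of the numbers $e^{h(\tau_jp)}$. Consequently
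$$\Big|\log\frac{A_1}{B_1}-\log\frac{A_2}{B_2}\Big|\le H(p).$$
In the limit, $d(x_0)\le H(p)$. Thus $V$ is a supersolution, and $\Lambda\le\lambda$.

**Upper bound.** Let $V$ be a supersolution with $V\le\lambda$, and fix $\varepsilon,\eta>0$. It suffices to show that
$$\limsup_{\delta\to0}\delta\log K(\delta,\varepsilon)\le\lambda+2\eta .$$

*Step 1: finitely many paraboloids.* We may assume that $0\in\operatorname{int}U$. Choose $\theta<1$ so close to $1$ that $\lambda/\theta\le\lambda+\eta$ and $|d(\theta x)-d(x)|<\varepsilon/2$ on $U$. By convexity, $U$ has a compact neighborhood $U'$ with $\theta U'\subset\operatorname{int}U$. The function $W(a)=V(\theta a)/\theta$ satisfies $H(\nabla W(a))\ge d(\theta a)$ on $\operatorname{int}U'$ in the viscosity sense.

For $t>0$ and $a\in U'$, put
$$P_a(x)=\frac\lambda\theta+\eta-W(a)-\frac{|x-a|^2}{2t},\qquad R(x)=\max_{a\in U'}P_a(x).$$
The maximum is attained because $W$ is lower semicontinuous. The function $R$ is continuous, $R\ge\eta$ on $U$, and $P_a\le\lambda+2\eta$ everywhere.

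If $x\in U$ and $P_a(x)=R(x)$, then $|x-a|^2\le2t\lambda/\theta$. Fix $t$ so small that this forces $a\in\operatorname{int}U'$ and $|d(\theta a)-d(x)|<\varepsilon$. Such an $a$ minimizes $W+|x-\cdot|^2/(2t)$. Since $H$ is even, we obtain
$$H(\nabla P_a(x))>d(x)-\varepsilon.\tag{7}$$

The pairs $(x,a)\in U\times U'$ that violate (7) form a compact set. On this set, $R(x)-P_a(x)$ is positive and lower semicontinuous, so it is at least some $\kappa\in(0,\eta)$. By compactness of $U$, there is a finite set $Y\subset U'$ such that
$$Q:=\max_{a\in Y}P_a>R-\kappa\quad\text{on }U .$$
Then $Q>\eta-\kappa>0$ on $U$, and (7) holds whenever $x\in U$, $a\in Y$ and $P_a(x)=Q(x)$.

*Step 2: local choice of scale factors.* Let $P=P_a$ with $a\in Y$, and let $z\in U$ satisfy $P(z)=Q(z)$. Put $p=-\nabla P(z)$. The differences $h(\tau p)-h(\tau'p)$ fill the interval $[-H(p),H(p)]$. By (7), there are $\tau^0,\tau^1\in[-1,1]^n$ with nonzero coordinates such that
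$$\big|h(\tau^1p)-h(\tau^0p)-\operatorname{logit}g_1(z)+\operatorname{logit}g_2(z)\big|<\varepsilon .$$
Put
$$\alpha^1=\frac{g_2(z)}{L_2(\tau^1p)},\qquad\alpha^0=\frac{1-g_2(z)}{L_2(\tau^0p)},\qquad b_k^u(x)=\alpha^uL_k(-\tau^u\nabla P(x))\quad(u=0,1).$$
At $z$, we have $\log(b^1_2/b^0_2)=\operatorname{logit}g_2$, and $\log(b_1^1/b_1^0)$ is within $\varepsilon$ of $\operatorname{logit}g_1$. The inverse of logit is $\frac14$-Lipschitz. Hence $z$ has a neighborhood in $\mathbb R^n$ on whose intersection with $U$
$$\Big|\frac{b_k^1}{b_k^0+b_k^1}-g_k\Big|<\frac\varepsilon2,\qquad k=1,2.\tag{8}$$
Choose a continuous $\chi\ge0$ with compact support in this neighborhood and $\chi(z)>0$. Call $(P,\chi,\tau^0,\tau^1,\alpha^0,\alpha^1)$ a *block*.

Each set $\{z\in U:P_a(z)=Q(z)\}$ is compact. Cover it by finitely many sets $\{\chi>0\}$ coming from blocks with $P=P_a$. This gives finitely many blocks and a constant $c_0>0$ such that, for all $\delta>0$,
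$$\sum_{\text{blocks}}\chi\,e^{(P-Q)/\delta}\ge c_0\quad\text{on }U.\tag{9}$$

*Step 3: the rule base.* For every block, every $u\in\{0,1\}$ and every $c\in\delta^2\mathbb Z^n$, take
$$\Big\lfloor\alpha^u\chi(c)\,e^{P(c)/\delta}\Big/\prod_i|\tau_i^u|\Big\rfloor$$
copies of the rule $(c,\delta\tau^u,u)$. Also add one rule $(c,(\delta,\dots,\delta),0)$ for every $c\in\delta^2\mathbb Z^n$ within distance $1$ of $U$. For small $\delta$, this rule base is $\delta$-fine and has $O(\delta^{-2n}e^{(\lambda+2\eta)/\delta})$ rules.

Fix a block, a value of $u$ and a point $x\in U$, and write $\tau=\tau^u$. The points $y=(x-c)/(\delta\tau)$ form a shifted lattice with cell volume $\delta^n/\prod_i|\tau_i|$. Before rounding, $\delta^n$ times the total degree of the corresponding rules equals $\alpha^ue^{P(x)/\delta}$ times the Riemann sum, over this lattice, of
$$\chi(x-\delta\tau y)\,\varphi_k(y)\exp\Big(-(\tau\nabla P(x))\cdot y-\frac{\delta|\tau y|^2}{2t}\Big).$$
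By (1), the tails of these sums are uniformly small. On bounded sets of $y$, the functions are equicontinuous and converge uniformly as $\delta\to0$. So the scaled total degree is
$$e^{P(x)/\delta}\big(\chi(x)b_k^u(x)+o(1)\big),$$
uniformly in $x\in U$. By (1) again, rounding and the added rules change the scaled totals by $O(1)$.

Recall that $P\le Q$ and $Q>\eta-\kappa>0$ on $U$. Multiplying the numerator and denominator of (2) by $\delta^ne^{-Q/\delta}$, we get
$$f_k=\frac{\sum_{\text{blocks}}\chi\,e^{(P-Q)/\delta}\,b_k^1+o(1)}{\sum_{\text{blocks}}\chi\,e^{(P-Q)/\delta}\,(b_k^0+b_k^1)+o(1)} .$$
By (9), the denominator is bounded away from zero. By (8), $|f_k-g_k|\le\varepsilon/2+o(1)$ uniformly on $U$. Q.E.D.

*Remark.* The repeated rules can be made distinct by moving their centers slightly. The theorem also holds for rules with real weights at least $1$, if $K$ denotes the total weight. In the lower bound, one multiplies $v_j$ by the weight of rule $j$. Thus a weighted rule base with polynomially many rules needs an exponentially large ratio between its weights.

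### Corollary

(a) If $g_1=g_2$, then $V=0$ is a supersolution. Otherwise, let $0<d_0<\max d$, and take a closed ball $\bar B(x_0,\rho)\subset\operatorname{int}U$ on which $d\ge d_0$. Let $V\le\lambda$ be a supersolution, with $\lambda>0$. The minimum of $V+2\lambda|x-x_0|^2/\rho^2$ over the ball is attained in its interior. Hence $H(p)\ge d_0$ for some $p$ with $|p|\le4\lambda/\rho$.

Since $H$ is continuous and $H(0)=0$, this bounds $\lambda$ away from zero. It also shows that supersolutions exist only if $\max d\le\sup H$. Conversely, if $H(p)\ge\max d$, then an affine function with gradient $p$ that is nonnegative on $U$ is a supersolution.

(b) We may assume that $d>0$. If $H(p)\ge d$, then $V=\|p\|_1-|p\cdot x|$ is a supersolution. Indeed, no $C^1$ function touches it from below where $p\cdot x=0$, and elsewhere its gradient is $\pm p$. So $\Lambda\le\|p\|_1$.

Conversely, let $V$ be a supersolution and let $\lambda>\sup V$. Mollifying $\|x\|_\infty$ gives a smooth function $N$ within $\beta$ of it, with $\|\nabla N\|_1\le1$. For small $\beta$, the minimum of $V+\lambda N$ over $[-1+\beta,1-\beta]^n$ is attained in the interior. At that point, $p=-\lambda\nabla N$ satisfies $H(p)\ge d$ and $\|p\|_1\le\lambda$.

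(c) By (a), it suffices to show that $L_{\rm prod}(\xi)/L_{\min}(\xi)\to0$ for $\xi=(s,\dots,s)$ as $s\to\infty$.

For compactly supported $\mu_0$, this ratio is the mean of $\varphi_{\rm prod}/\varphi_{\min}$ under the probability density proportional to $\varphi_{\min}(y)e^{\xi\cdot y}$. This density concentrates at the corner $(1,\dots,1)$. We have $\varphi_{\rm prod}/\varphi_{\min}\le\max(\mu_0(y_1),\mu_0(y_2))\le1$, and the middle expression tends to zero at that corner. So the mean tends to zero.

For the Gaussian, $L_{\rm prod}(\xi)=\pi^{n/2}e^{ns^2/4}$. For large $s$, integration over $[ns/2-1,\,ns/2]^n$ gives $L_{\min}(\xi)\ge e^{n^2s^2/4-ns}$. Since $n\ge2$, the ratio again tends to zero. Q.E.D.

### Theorem 4

Fix $\gamma<\min(\varepsilon,1)/2$, let $N$ be a large integer, and put $w=\gamma/(2N^n)$. All rules will have $\sigma=(\delta,\dots,\delta)$, and we keep only those whose boxes meet $U$.

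Divide $[1-\gamma,1]$ into $N^n$ intervals of length $2w$, indexed by $a\in\{0,\dots,N-1\}^n$. For interval $a$, take the rules with centers in $2\delta(\mathbb Z^n+a/N)$ and with consequent supported on that interval. At any $(x,u)$, at most one of these rules has nonzero degree. Since $0$ is neutral for $f_\vee$, the degrees simply add. Therefore $\gamma^{-1}\int_{1-\gamma}^1\mu_C(u)\,du$ is a Riemann sum for $I_k$, with mesh $2/N$ in the variables $y_1,\dots,y_n$. It tends to $I_k$ as $N\to\infty$, uniformly in $x\in U$ and in $\delta$.

Next, take all rules with centers in $(\delta/N)\mathbb Z^n$ and with $u_j\in(w/N)\mathbb Z\cap[w,\gamma-w]$. Their boxes cover $U$, and their consequents are supported in $[0,\gamma]$. Let $\mu_0(t_0)=1$. For large $N$, any $x\in U$ and any $u\in[2w,\gamma-2w]$, one of these rules has all $n+1$ arguments of $\mu_0$ within $1/N$ of $t_0$. Hence $1-o(1)\le\mu_C(u)\le1$ there, and $\gamma^{-1}\int_0^\gamma\mu_C(u)\,du\to1$, again uniformly.

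Outside these two intervals, $\mu_C$ vanishes. Its centroid is thus within $\gamma+o(1)$ of $I_k/(1+I_k)$. Fix $N$ large enough, independently of $\delta$. The number of rules is then $O(\delta^{-n})$. Q.E.D.

## 4. CONCLUSION

With two or more inputs, the universality of product and min inference holds jointly: one rule base can produce unrelated controls under the two operations. Wide Gaussian rules achieve this with twice the usual grid size.

For fine additive systems with bounded consequents, the same effect has an exponential cost, and Theorem 3 gives its exact exponent. Below exponential size, two uniform limits with values in $(0,1)$ must agree, as they do in the construction of [NK93]. Theorem 4 shows that this restriction depends on combining the rules by a sum.
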